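# An Osgood-type Criterion for the Existence of Augmented Lagrange Multipliers in Semi-infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We study augmented Lagrange multipliers, possibly of infinite support, for nonconvex semi-infinite programs on a compact convex set. The augmenting function is monotone and treats the indices symmetrically with respect to a probability measure $\mu$, which may be chosen for each problem. We show that one integral condition on the augmenting function is necessary and sufficient for every weakly convex problem to have a multiplier after almost every feasible perturbation of its linear term and right-hand side. For $\int\varphi(|y|)\,d\mu$ and $\varphi(\int|y|\,d\mu)$, the condition is $\int_0^1dt/\varphi(t)<\infty$. For a smooth problem with a regular solution and an augmenting function of at least linear growth, a multiplier exists if and only if this condition or a non-strict Hessian test holds. On an open family of planar quadratic problems, every order $p<1$ gives a countably supported multiplier, while the sharp ($L^1$) Lagrangian gives none for any measure.

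**Keywords** Semi-infinite programming · Augmented Lagrange multiplier · Lower order augmenting function · Second-order conditions · Osgood integral

**Mathematics Subject Classification** 90C26 · 90C34 · 90C46

## 1 Introduction

A semi-infinite programming problem (SIP in short) has finitely many variables and infinitely many constraints; see Hettich and Kortanek [1] and Shapiro [2]. Its second-order theory differs from that of finite problems because the active indices move with the variable. This motion adds a curvature term to the optimality conditions (see Kawasaki [3], Bonnans and Shapiro [4]). As a result, the Hessian of the Lagrangian can be negative in a critical direction even at a nondegenerate global solution.

Augmented Lagrangians with convex augmenting functions are treated in Rockafellar and Wets [5], and nonconvex augmenting functions with a valley at 0 in Zhou and Yang [6]. Rückmann and Shapiro [7] studied finitely supported augmented Lagrange multipliers of (SIP) for convex augmenting functions. Burachik, Yang and Zhou [8] admitted augmenting functions with a valley at 0 and growth of order $p\in(0,1]$. Their second-order existence theorem requires the Hessian of the Lagrangian, without the curvature term, to be positive on nonzero critical directions. It makes no distinction between $p=1$ and $p<1$. Dolgopolik [9, 10] developed a localization principle and reduced the existence of multipliers to the exactness of a penalty function. In particular, the supremum norm yields a multiplier whenever the max-type penalty function is exact [9, Proposition 5]; see Bigi and Tomassini [11] for recent work on that penalty. Integral penalties were studied by Conn and Gould [12]. Yang, Chen and Zhou [13] derived optimality conditions from the exactness of lower order integral penalties.

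In the present paper, we determine how far the Hessian assumption of [8] can be weakened. We allow infinite supports, and monotone augmenting functions whose value on a step function depends only on its height and on the measure of its support. The answer involves an integral condition (O), which holds for orders $p<1$ and fails for $p=1$.

Firstly, we consider weakly convex problems on a compact convex set. Condition (O) gives a countably supported multiplier whenever the max-type penalty function is exact with quadratic growth (Theorem 3.1). This is the case after almost every feasible perturbation, with no constraint qualification and no topology on the index set (Theorem 3.2). No weaker condition on the augmenting function has this property (Corollary 4.1).

Secondly, we consider smooth problems with a regular solution, in the sense of Definition 4.1. For augmenting functions of at least linear growth, a multiplier exists if and only if (O) or the non-strict Hessian test holds (Theorem 4.2). When the test fails, finitely many indices never suffice, and a convex augmenting function in our class can succeed only if it dominates a multiple of the essential supremum norm (Theorem 4.1). Apart from that case, the nonconvexity permitted in [8] is therefore necessary.

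Several of our tools are classical. These are the use of Helly's theorem in convex (SIP) (see Borwein [14]), calmness for almost every right-hand side (Clarke [15]), generic quadratic growth through Alexandrov's theorem (see Bolte, Daniilidis and Lewis [16]), and parabolic test curves [3, 4]. We apply Helly's theorem separately at each scale around the solution. We then show that, if the Hessian test fails, different scales require disjoint sets of indices.

Section 2 introduces the augmenting functions and condition (O). Section 3 proves existence under quadratic growth. Section 4 contains the converse results, the examples and bounds on the least penalty parameter. Section 5 concludes with an open question.

## 2 Preliminaries

We consider the problem

$$\min f(x)\quad\text{subject to}\quad x\in X,\quad g(x,\omega)\le0,\ \omega\in\Omega.\tag{SIP}$$

Throughout, $X\subset\mathbb R^n$ is compact and convex, $f$ and each $g(\cdot,\omega)$ are continuous on $X$, $g$ is bounded on $X\times\Omega$, and the problem is feasible. The nonempty set $\Omega$ carries a $\sigma$-algebra that contains the singletons and makes each $g(x,\cdot)$ measurable. The power set is allowed.

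Denote by $v$ the optimal value, by $|\cdot|$ the Euclidean norm, and by $Y$ the space of bounded measurable functions on $\Omega$. Put $t^+:=\max\{t,0\}$ and

$$G(x):=\sup_{\omega\in\Omega}g(x,\omega),\qquad A(x):=\{\omega\in\Omega: g(x,\omega)>0\}.$$

**Definition 2.1** Let $\sigma:Y\to\mathbb R_+$ satisfy $\sigma(0)=0$. A finite signed measure $\lambda$ is an *augmented Lagrange multiplier* for $\sigma$, with penalty parameter $r>0$, if

$$f(x)-\int y\,d\lambda+r\sigma(y)\ge v\quad\text{whenever }x\in X,\ y\in Y,\ g(x,\cdot)+y\le0.\tag{1}$$

The setting of [8] corresponds to a measure $\lambda$ with finite support $\Gamma$ and a function $\sigma(y)$ depending only on $y|_\Gamma$. Taking $y=-g^+(x,\cdot)$ in (1), we obtain

$$v-f(x)\le\int g^+(x,\cdot)\,d\lambda+r\sigma(-g^+(x,\cdot)),\qquad x\in X.\tag{2}$$

### 2.1 Profiles of Augmenting Functions

**Definition 2.2** A *profile* is a function $\Phi:\mathbb R_+\times[0,1]\to\mathbb R_+$, nondecreasing in each variable, such that $\Phi(t,m)>0$ exactly when $tm>0$. Given a probability measure $\mu$ on $\Omega$, we say that $\sigma:Y\to\mathbb R_+$ *has profile $\Phi$ with respect to $\mu$* if

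(a) $\sigma(y)\le\sigma(y')$ whenever $|y|\le|y'|$ on $\Omega$, and

(b) $\sigma(t1_A)=\Phi(t,\mu(A))$ for all $t\ge0$ and all measurable $A$.

Such a function exists for every $\Phi$ and $\mu$, for instance $\sigma(y)=\sup_{t>0}\Phi(t,\mu\{|y|\ge t\})$.

**Example 2.1** Here and below, $\varphi$ denotes an increasing homeomorphism of $\mathbb R_+$. The separable function $\int\varphi(|y|)\,d\mu$ has profile $m\varphi(t)$, and $\varphi(\int|y|\,d\mu)$ has profile $\varphi(mt)$. These include weighted versions of the functions in [8, Example 2.1 and Remark 4.2]. The choice $\varphi(t)=t$ gives the *sharp Lagrangian*. For $0<p,q<\infty$, the function $\|y\|^p_{L^q(\mu)}$ has profile $t^pm^{p/q}$.

For $c,t>0$, define

$$m_c(t):=\inf\{m\in[0,1]:\Phi(t,m)\ge ct\},\qquad\inf\emptyset:=1.$$

This is the mass that a violation of size $t$ must carry in order to be charged $ct$. The infimum may be taken over rational $m$, so $m_c$ is a Borel function. Our main condition is

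$$\int_0^1m_c(t)\,\frac{dt}{t}<\infty\quad\text{for some }c>0.\tag{O}$$

**Lemma 2.1** *Let $\Phi$ be a profile.*

*(i) Let $\tau_k=\tau_0\theta^k$, with $\tau_0>0$ and $0<\theta<1$. Then (O) holds if and only if $\sum_km_c(\tau_k)<\infty$ for some $c>0$.*

*(ii) If (O) holds, there is $c>0$ such that $\liminf_{t\downarrow0}\Phi(t,m)/t\ge c$ for every $m\in(0,1]$. In that case, every convex $\sigma$ with profile $\Phi$ with respect to $\mu$ satisfies $\sigma\ge c\|\cdot\|_{L^\infty(\mu)}$.*

*(iii) For the profiles $m\varphi(t)$ and $\varphi(mt)$, condition (O) is equivalent to the convergence of the Osgood integral $\int_0^1dt/\varphi(t)$. For $t^pm^{p/q}$, it is equivalent to $p<1$.*

*Proof* (i) For $\tau_{k+1}\le t\le\tau_k$, the monotonicity of $\Phi$ gives

$$m_{\theta c}(\tau_k)\le m_c(t),\qquad m_{\theta c}(t)\le m_c(\tau_{k+1}).$$

Each interval $[\tau_{k+1},\tau_k]$ has measure $\log(1/\theta)$ for $dt/t$, and $m_c\le1$. The claim follows by summation.

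(ii) Take $\tau_k=2^{-k}$. By (i), $m_{2c}(\tau_k)\to0$ for some $c>0$. Fix $m>0$. For large $k$ and $t\in[\tau_k,2\tau_k]$, we have $\Phi(t,m)\ge2c\tau_k\ge ct$.

If $\sigma$ is convex, then $\sigma(t1_A)/t$ is nondecreasing in $t$. Hence $\sigma(t1_A)\ge ct$ for all $t>0$ whenever $\mu(A)>0$. Apply this to $A=\{|y|\ge t\}$ with $t<\|y\|_{L^\infty(\mu)}$.

(iii) Again take $\tau_k=2^{-k}$. For $m\varphi(t)$ we have $m_c(t)=\min\{1,ct/\varphi(t)\}$. By monotonicity, $\sum_k\tau_k/\varphi(\tau_k)$ converges exactly when the Osgood integral does.

For $\varphi(mt)$ we have $m_c(t)=\min\{1,\varphi^{-1}(ct)/t\}$, and

$$\sum_{k\ge0}\frac{\varphi^{-1}(c\tau_k)}{c\tau_k}=\int_0^{\varphi^{-1}(c)}\sum_{k:\,c\tau_k>\varphi(u)}\frac1{c\tau_k}\,du.$$

The inner sum lies between $1/(2\varphi(u))$ and $2/\varphi(u)$, which gives the claim.

For $t^pm^{p/q}$ we have $m_c(t)=\min\{1,(ct^{1-p})^{q/p}\}$. □

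### 2.2 Admissible Profiles for (SIP)

**Definition 2.3** A profile $\Phi$ is *admissible* for (SIP) if an augmented Lagrange multiplier exists for some $\sigma$ having profile $\Phi$ with respect to some probability measure.

It is *strongly admissible* if there are a countable set $\Gamma$, a probability measure $\mu$ and a finite measure $\lambda$ with the following properties. Both measures are concentrated on $\Gamma$ and positive at each of its points, and $\lambda$ is an augmented Lagrange multiplier for every $\sigma$ with profile $\Phi$ with respect to $\mu$.

Strong admissibility retains the convention of [8] that only the support of the multiplier is penalized. The next lemma adapts the passage from exact penalties to multipliers in [9].

**Lemma 2.2** *Suppose that $\liminf_{t\downarrow0}\Phi(t,m)/t>0$ for every $m\in(0,1]$. Let $\mu$ be a probability measure concentrated on a countable set, and let $r_0>0$. Assume that for each $x\in X$ with $f(x)<v$ there is $\omega\in\Omega$ such that*

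$$v-f(x)\le r_0\,\Phi\big(g^+(x,\omega),\mu\{\omega\}\big).\tag{3}$$

*Then $\Phi$ is strongly admissible. The zero measure is also a multiplier for every $\sigma$ with profile $\Phi$ with respect to $\mu$.*

*Proof* Let $\omega_1,\omega_2,\dots$ be the points of positive mass, and let $T$ bound $|g|$. Choose $\varepsilon_j\in(0,1]$ such that $\Phi(t,\mu\{\omega_j\})\ge\varepsilon_jt$ on $[0,T]$. Put $\lambda:=\sum_{j\ge1}2^{-j}\varepsilon_j\delta_{\omega_j}$.

Let $g(x,\cdot)+y\le0$. Then $y^+\le T$ and $|y|\ge g^+(x,\cdot)$. By Definition 2.2, $\sigma(y)\ge\Phi(|y(\omega)|,\mu\{\omega\})$ for every $\omega$. Therefore

$$\int y\,d\lambda\le\sum_j2^{-j}\varepsilon_jy^+(\omega_j)\le\sigma(y),\qquad v-f(x)\le r_0\sigma(y).$$

Thus (1) holds with $r=r_0+1$, both for $\lambda$ and for the zero measure. □

**Remark 2.1** In [8], $x$ ranges over $\mathbb R^n$. A multiplier on $\mathbb R^n$ is also one on any closed ball containing a solution, so our necessary conditions apply there. Conversely, if $X$ contains the level set $\{f\le v\}$, the zero multiplier of Lemma 2.2 is a multiplier on $\mathbb R^n$.

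## 3 Growth Conditions for Augmented Lagrange Multipliers

In this section, the data need not be differentiable. We use the following assumptions.

**Assumption 3.1** (Weak convexity) There is $K\ge0$ such that $f+\frac K2|\cdot|^2$ and all the functions $g(\cdot,\omega)+\frac K2|\cdot|^2$ are convex on $X$.

**Assumption 3.2** There are $x^*\in X$ and $R,\gamma>0$ such that

$$f(x)+RG^+(x)\ge v+\gamma|x-x^*|^2,\qquad x\in X.\tag{4}$$

Evaluating (4) at a solution shows that $x^*$ is the unique solution of (SIP). The next lemma says that a bounded number of indices suffices at each scale.

**Lemma 3.1** *Let Assumptions 3.1 and 3.2 hold, and let $M>0$ be an upper bound for $G$. Put*

$$\tau_k:=2^{-k-2}M,\qquad K_*:=(1+R)K+2\gamma,\qquad N:=(n+1)\big(1+4\sqrt{K_*/\gamma}\big)^n.$$

*There are nonempty sets $\Gamma_k\subset\Omega$, $k\ge0$, with at most $N$ points each, having the following property. For every $x\in X\setminus\{x^*\}$ with $f(x)\le v$, there are $k\ge0$ and $\omega\in\Gamma_k$ such that*

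$$v-f(x)+\gamma|x-x^*|^2\le4R\tau_k\quad\text{and}\quad g(x,\omega)>\tau_k.\tag{5}$$

*Proof* Put $F(x):=v-f(x)+\gamma|x-x^*|^2$. Let $\mathcal U$ consist of $-F$ and the functions $-F+Rg(\cdot,\omega)$, $\omega\in\Omega$. By (4),

$$\sup_{u\in\mathcal U}u=-F+RG^+\ge0\quad\text{on }X.\tag{6}$$

Moreover, $u+\frac{K_*}2|\cdot-z|^2$ is continuous and convex on $X$ for all $u\in\mathcal U$ and $z\in\mathbb R^n$.

Fix $k$, and put $s:=4R\tau_k$ and $h:=\sqrt{s/(4K_*)}$. A ball of radius $\rho$ can be covered by at most $(1+2\rho/h)^n$ closed balls of radius $h$. Hence the closed ball $B(x^*,\sqrt{s/\gamma})$ is covered by at most $N/(n+1)$ balls $B(z,h)$. For each of them, consider the compact convex sets

$$\Big\{x\in X\cap B(z,h):\ u(x)+\tfrac{K_*}2|x-z|^2\le-\tfrac s8\Big\},\qquad u\in\mathcal U.$$

By (6), their intersection is empty. By Helly's theorem, some subfamily of at most $n+1$ of them has empty intersection. Let $\mathcal U_z$ be the corresponding set of functions. Since $K_*h^2/2=s/8$, we get

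$$\max_{u\in\mathcal U_z}u>-s/4\quad\text{on }X\cap B(z,h).\tag{7}$$

For each of the balls and each member of $\mathcal U_z$ other than $-F$, place one corresponding index in $\Gamma_k$. If no index arises, take an arbitrary one.

Now let $x\ne x^*$ and $f(x)\le v$. Then $0<F(x)\le RM=4R\tau_0$. Choose $k$ such that $s/2<F(x)\le s$, where $s=4R\tau_k$. Since $\gamma|x-x^*|^2\le s$, the point $x$ lies in one of the balls $B(z,h)$ of level $k$. As $-F(x)<-s/2$, inequality (7) gives $\omega\in\Gamma_k$ with

$$Rg(x,\omega)>F(x)-s/4>s/4=R\tau_k.$$

This proves (5). □

**Theorem 3.1** *Under Assumptions 3.1 and 3.2, every profile satisfying (O) is strongly admissible for (SIP). The same countable set $\Gamma=\bigcup_k\Gamma_k$ serves for all these profiles.*

*Proof* By Lemma 2.1(i), there is $c>0$ with $\sum_km_c(\tau_k)<\infty$. Choose $k_0$ so that the numbers $w_k:=m_c(\tau_k)+2^{-k}$, $k\ge k_0$, have sum at most $1/(2N)$. For $k<k_0$, choose positive numbers $w_k$ whose sum is also at most $1/(2N)$. Since $\Phi(\tau_k,w_k)\ge c\tau_k$ for $k\ge k_0$, we have

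$$c':=\inf_{k\ge0}\Phi(\tau_k,w_k)/\tau_k>0.$$

The measure $\sum_kw_k\sum_{\omega\in\Gamma_k}\delta_\omega$ has mass at most 1. Normalize it to a probability measure $\mu$. Then $\mu\{\omega\}\ge w_k$ for $\omega\in\Gamma_k$.

If $f(x)<v$, take $k$ and $\omega$ as in (5). We obtain

$$v-f(x)\le4R\tau_k\le\frac{4R}{c'}\,\Phi\big(g^+(x,\omega),\mu\{\omega\}\big).$$

Lemmas 2.1(ii) and 2.2 complete the proof. □

Next, we show that Assumption 3.2 holds after almost every perturbation. For $(a,b)\in\mathbb R^n\times\mathbb R$, consider

$$\min f(x)-a^Tx\quad\text{subject to}\quad x\in X,\quad g(x,\omega)-b\le0,\ \omega\in\Omega.\tag{$\mathrm{SIP}_{a,b}$}$$

**Theorem 3.2** *Let Assumption 3.1 hold. For Lebesgue almost every $(a,b)$ such that $(\mathrm{SIP}_{a,b})$ is feasible, every profile satisfying (O) is strongly admissible for $(\mathrm{SIP}_{a,b})$.*

*Proof* The function $G$ is lower semicontinuous, so the problem is feasible exactly when $b\ge b_0:=\min_XG$. Its value $v(a,b)$ is lower semicontinuous there. For integers $R\ge1$, define

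$$H_R(a,b):=\max_{x\in X}\{a^Tx-f(x)-R(G(x)-b)^+\}.$$

This function is Lipschitz in $(a,b)$ and convex in $a$. Also, $-H_R(a,b)\le v(a,b)$.

*Step I.* Fix $a$. The function $v(a,\cdot)$ is bounded and nonincreasing, hence differentiable at almost every $b>b_0$. At such a point there is an integer $R$ with

$$v(a,b+t)\ge v(a,b)-Rt,\qquad t\ge0.$$

For $x\in X$, take $t=(G(x)-b)^+$. Then $f(x)-a^Tx+Rt\ge v(a,b)$, and so

$$-H_R(a,b)=v(a,b).\tag{8}$$

The set of $(a,b)$ for which (8) holds for some $R$ is Borel. By Fubini's theorem, it has full measure in $\mathbb R^n\times[b_0,\infty)$.

*Step II.* Fix $b$ and $R$. By Alexandrov's theorem, a finite convex function has a second-order expansion at almost every point (see [5, Chap. 13]). Since $H_R$ is also Lipschitz, for almost every $a$ there is an integer $C\ge1$ such that

$$H_R(a+u,b)+H_R(a-u,b)-2H_R(a,b)\le C|u|^2,\qquad u\in\mathbb R^n.\tag{9}$$

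For fixed $R$ and $C$, condition (9) defines a closed set of pairs $(a,b)$. By Fubini's theorem, almost every pair satisfies (9) for each $R$, with $C$ depending on $R$ and on the pair.

*Step III.* Suppose that (8) and (9) hold, and let $x^*$ attain $H_R(a,b)$. Then $H_R(a-u,b)\ge H_R(a,b)-u^Tx^*$. By (9),

$$H_R(a+u,b)\le H_R(a,b)+u^Tx^*+C|u|^2.$$

Hence, for all $x\in X$ and $u\in\mathbb R^n$,

$$f(x)-a^Tx+R(G(x)-b)^+\ge u^Tx-H_R(a+u,b)\ge v(a,b)+u^T(x-x^*)-C|u|^2.$$

The choice $u=(x-x^*)/(2C)$ gives Assumption 3.2 with $\gamma=1/(4C)$. Theorem 3.1 now applies. □

## 4 Necessary and Sufficient Conditions for Augmented Lagrange Multipliers

We now turn to smooth problems. In this section, $\Omega$ is a compact metric space with its Borel $\sigma$-algebra.

**Definition 4.1** A solution $x^*$ of (SIP), with active set $I:=\{\omega:g(x^*,\omega)=0\}$, is *regular* if the following conditions hold.

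(R1) The functions $f$ and $g(\cdot,\omega)$ are twice differentiable on a neighborhood of $X$. Their Hessians are Lipschitz on $X$, uniformly in $\omega$, and $g$, $\nabla_xg$, $\nabla^2_{xx}g$ are continuous on $X\times\Omega$.

(R2) The point $x^*$ is the only solution and lies in the interior of $X$. There is $\gamma_0>0$ such that $f(x)\ge v+\gamma_0|x-x^*|^2$ for all feasible $x$ near $x^*$.

(R3) There is $\bar d\in\mathbb R^n$ with $\nabla_xg(x^*,\omega)^T\bar d<0$ for all $\omega\in I$.

(R4) The set $I$ is finite and nonempty, $\nabla_xg(x^*,\cdot)$ is Lipschitz, and there is $\kappa_0>0$ such that $g(x^*,\omega)\le-\kappa_0\operatorname{dist}(\omega,I)^2$ on $\Omega$.

Condition (R3) is the extended Mangasarian–Fromovitz constraint qualification, and (R4) says that the active indices are nondegenerate maximizers of $g(x^*,\cdot)$. By (R1) and (R3), the set of classical multipliers

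$$\Lambda:=\Big\{\nu\in\mathbb R^I_+:\nabla f(x^*)+\sum_{\omega\in I}\nu_\omega\nabla_xg(x^*,\omega)=0\Big\}$$

is nonempty and compact [4, Sect. 5.4]. Define the critical cone and the Hessian of the Lagrangian by

$$D:=\{d:\nabla f(x^*)^Td\le0,\ \nabla_xg(x^*,\omega)^Td\le0\ \ \forall\omega\in I\},$$

$$Q_\nu:=\nabla^2f(x^*)+\sum_{\omega\in I}\nu_\omega\nabla^2_{xx}g(x^*,\omega).$$

The *non-strict Hessian test* is the condition

$$\max_{\nu\in\Lambda}d^TQ_\nu d\ge0\quad\text{for all }d\in D.\tag{H}$$

The second-order assumption [8, (46)] implies (H), with strict inequality for $d\ne0$ and a single multiplier $\nu$.

**Lemma 4.1** *If (SIP) has a regular solution, then Assumptions 3.1 and 3.2 hold.*

*Proof* Assumption 3.1 holds because the Hessians are uniformly bounded on $X$.

Rescale $\bar d$ so that the products in (R3) are at most $-2$. There are an open set $U\supset I$ and a ball $B\subset X$ centered at $x^*$ such that $\nabla_xg^T\bar d\le-1$ on $B\times U$ and $g<0$ on $B\times(\Omega\setminus U)$.

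The function $G$ is continuous and $G(x^*)=0$. Hence, for $x$ near $x^*$, we have $G^+(x)\le1$, and the point $\bar x:=x+G^+(x)\bar d$ lies in $B$ and is feasible. If $\ell$ is a Lipschitz constant of $f$, then (R2) gives

$$f(x)+\ell|\bar d|G^+(x)\ge v+\gamma_0|\bar x-x^*|^2\ge v+\tfrac{\gamma_0}2|x-x^*|^2-\gamma_0|\bar d|^2G^+(x).$$

Thus (4) holds on an open neighborhood $V$ of $x^*$.

By uniqueness of the solution, the relatively open sets $\{f+RG^+>v\}$, $R>0$, cover the compact set $X\setminus V$. They increase with $R$. So for large $R$, the function $f+RG^+-v$ is bounded below on $X\setminus V$ by a positive constant. Decreasing $\gamma$ gives (4) on $X$. □

The next theorem is our main lower bound.

**Theorem 4.1** *Let $x^*$ be a regular solution at which (H) fails.*

*(i) If $\sigma(y)$ depends only on the values of $y$ on a fixed finite set, then there is no augmented Lagrange multiplier for $\sigma$.*

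*(ii) Every admissible profile satisfies (O).*

*(iii) If a convex $\sigma$ has a profile with respect to $\mu$ and admits an augmented Lagrange multiplier, then $\sigma\ge c\|\cdot\|_{L^\infty(\mu)}$ for some $c>0$.*

*Proof* Take $d\in D$ such that $d^TQ_\nu d<0$ for every $\nu\in\Lambda$.

*Step I.* Let $Z\subset\mathbb R^n\times\mathbb R$ consist of the points

$$\big(\nabla f(x^*),\,d^T\nabla^2f(x^*)d\big),\qquad\big(\nabla_xg(x^*,\omega),\,d^T\nabla^2_{xx}g(x^*,\omega)d\big),\quad\omega\in I.$$

Suppose that a convex combination of these points has first component zero. By (R3), it gives positive weight to the first point. Its second component is then a positive multiple of $d^TQ_\nu d$ for some $\nu\in\Lambda$, and hence is negative.

Thus $\operatorname{conv}Z$ is disjoint from $\{0\}\times\mathbb R_+$. Strict separation gives $(z,\zeta)$, with $\zeta\ge0$, whose inner product with every point of $Z$ is negative. After increasing $\zeta$ slightly and rescaling, we may take $\zeta=1$. By continuity, there are $\varepsilon>0$ and an open set $U\supset I$ such that

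$$\begin{aligned}\nabla f(x^*)^Tz+d^T\nabla^2f(x^*)d&\le-4\varepsilon,\\ \nabla_xg(x^*,\omega)^Tz+d^T\nabla^2_{xx}g(x^*,\omega)d&\le-4\varepsilon,\qquad\omega\in U.\end{aligned}\tag{10}$$

*Step II.* Put $\beta(\omega):=\nabla_xg(x^*,\omega)^Td$. This function is Lipschitz and is nonpositive on $I$. By (R4), there is $C>\varepsilon$ such that

$$g(x^*,\omega)\le-\beta^+(\omega)^2/(4C),\qquad\omega\in\Omega.$$

Let $x(s):=x^*+sd+\frac12s^2z$. By compactness, Taylor's formula and (10), there is $s_0>0$ with the following property. For $0<s\le s_0$, we have $x(s)\in X$, $A(x(s))\subset U$, $f(x(s))\le v-\varepsilon s^2$, and

$$g(x(s),\omega)\le-\frac{\beta^+(\omega)^2}{4C}+s\beta(\omega)-\varepsilon s^2,\qquad\omega\in U.$$

The right-hand side is at most $Cs^2$, and it can be positive only if

$$\varepsilon s<\beta(\omega)<4Cs.\tag{11}$$

Set $s_k:=s_0(\varepsilon/(4C))^k$, $x_k:=x(s_k)$, $A_k:=A(x_k)$ and $t_k:=Cs_k^2$. Since $4Cs_{k+1}=\varepsilon s_k$, (11) shows that the sets $A_k$ are pairwise disjoint. Moreover,

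$$g^+(x_k,\cdot)\le t_k1_{A_k},\qquad v-f(x_k)\ge(\varepsilon/C)t_k.\tag{12}$$

*Step III.* Let $\lambda$ be a multiplier for $\sigma$ with penalty parameter $r$. By (2) and (12),

$$(\varepsilon/C)t_k\le t_k|\lambda|(A_k)+r\sigma(-g^+(x_k,\cdot)).$$

Disjointness gives $|\lambda|(A_k)\to0$. Hence, with $c:=\varepsilon/(2Cr)$,

$$\sigma(-g^+(x_k,\cdot))\ge ct_k\quad\text{for all large }k.\tag{13}$$

A finite set meets only finitely many $A_k$. So in case (i), the left-hand side of (13) vanishes for large $k$, which is a contradiction.

If $\sigma$ has profile $\Phi$ with respect to $\mu$, then (12) and (13) give $\Phi(t_k,\mu(A_k))\ge ct_k$. Thus $m_c(t_k)\le\mu(A_k)$ for large $k$. Since $\sum_k\mu(A_k)\le1$ and $(t_k)$ is geometric, Lemma 2.1(i) yields (O). This proves (ii), and (iii) follows from Lemma 2.1(ii). □

We can now characterize existence for augmenting functions that grow at least as fast near 0 as the sharp one. This covers all the orders $p\in(0,1]$ considered in [8].

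**Theorem 4.2** *Let $x^*$ be a regular solution of (SIP). Let $\Phi$ be a profile such that $\Phi(t,m)\ge c_0tm$ on $[0,1]^2$ for some $c_0>0$. The following statements are equivalent:*

*(a) $\Phi$ is admissible;*

*(b) $\Phi$ is strongly admissible;*

*(c) at least one of (H) and (O) holds.*

*In particular, the sharp Lagrangian has a multiplier for some probability measure if and only if (H) holds.*

*Proof* Clearly (b) implies (a), and (a) implies (c) by Theorem 4.1. By Lemma 4.1 and Theorem 3.1, (O) implies (b). It remains to show that (H) implies (b).

*Step I.* Put $\eta(x):=\max_{\omega\in I}g^+(x,\omega)$. We claim that there is $C_1>0$ with

$$v-f(x)\le C_1\big(\eta(x)+|x-x^*|^3\big),\qquad x\in X.\tag{14}$$

We may assume that $f(x)<v$. Write $u:=x-x^*$, $\rho:=|u|$ and $\eta:=\eta(x)$, and let $C$ denote constants independent of $x$. Taylor's formula gives

$$\nabla f(x^*)^Tu\le C\rho^2,\qquad\nabla_xg(x^*,\omega)^Tu\le\eta+C\rho^2,\quad\omega\in I.$$

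By Hoffman's lemma [17], the distance to the polyhedral cone $D$ is at most a constant times the largest violation of its defining inequalities. Hence the projection $d$ of $u$ onto $D$ satisfies $|u-d|\le C(\eta+\rho^2)$. Also, $|d|\le\rho$.

By (H), choose $\nu\in\Lambda$ with $d^TQ_\nu d\ge0$. Since $\Lambda$ is bounded,

$$u^TQ_\nu u\ge-\|Q_\nu\|\,|u+d|\,|u-d|\ge-C\rho(\eta+\rho^2).$$

Expanding the classical Lagrangian at $x^*$, we obtain

$$f(x)+C\eta\ge f(x)+\sum_{\omega\in I}\nu_\omega g(x,\omega)\ge v+\tfrac12u^TQ_\nu u-C\rho^3.$$

As $\rho$ is bounded on $X$, (14) follows.

*Step II.* Take $M$, $\tau_k$ and $\Gamma_k$ from Lemma 3.1. The measure

$$\sum_{\omega\in I}\delta_\omega+\sum_{k\ge0}\sqrt{\tau_k}\sum_{\omega\in\Gamma_k}\delta_\omega$$

has finite mass $W$. Divide it by $W$ to obtain $\mu$. By monotonicity, $\Phi(t,m)\ge c_1tm$ on $[0,M]\times[0,1]$, where $c_1:=c_0/\max\{1,M\}$.

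Let $f(x)<v$. If $\eta(x)\ge|x-x^*|^3$, choose $\omega\in I$ attaining $\eta(x)$. Then

$$v-f(x)\le2C_1\eta(x),\qquad\Phi\big(g^+(x,\omega),\mu\{\omega\}\big)\ge c_1\eta(x)/W.$$

Otherwise, choose $k$ and $\omega$ as in (5). Then

$$v-f(x)\le2C_1(4R\tau_k/\gamma)^{3/2},\qquad\Phi\big(g^+(x,\omega),\mu\{\omega\}\big)\ge c_1\tau_k^{3/2}/W.$$

In both cases, (3) holds with a constant independent of $x$. Lemma 2.2 gives (b). □

The failure of (H) can persist under perturbation, as the following example shows.

**Example 4.1** Let $X=[-2,2]\times[-1,1]$, $\Omega=[-1,1]$, and

$$f(x)=x_1-\tfrac12x_2^2,\qquad g(x,\omega)=2\omega x_2-\omega^2-x_1.$$

Consider $(\mathrm{SIP}_{a,b})$ with $|a_1|,|a_2|,|b|<1/4$. A point of $X$ is feasible exactly when $x_1-x_2^2+b\ge0$. Put $\xi:=a_2/(1-2a_1)$, so that $|\xi|<1/2$. Up to a constant, the objective equals

$$(1-a_1)(x_1-x_2^2+b)+(\tfrac12-a_1)(x_2-\xi)^2.$$

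Hence $x^*=(\xi^2-b,\xi)$ satisfies (R2). We have $g(x^*,\omega)-b=-(\omega-\xi)^2$ and $\nabla_xg=(-1,2\omega)$, so $x^*$ is regular. Here $\Lambda=\{1-a_1\}$, the direction $d=(2\xi,1)$ is critical, and $d^TQ_\nu d=-1$. Thus (H) fails for every member of this open family.

By Theorems 3.1 and 4.1, for each of these problems the function $\|y\|^p_{L^q(\mu)}$, $q<\infty$, admits a multiplier for some $\mu$ if and only if $p<1$. Similarly, if $\varphi(t)=t(\log(1/t))^\alpha$ near 0, the profile $m\varphi(t)$ is admissible if and only if $\alpha>1$.

**Corollary 4.1** *For any profile $\Phi$, the following statements are equivalent:*

*(a) $\Phi$ satisfies (O);*

*(b) for every problem satisfying Assumption 3.1, $\Phi$ is strongly admissible for almost every feasible $(\mathrm{SIP}_{a,b})$;*

*(c) $\Phi$ is admissible for at least one of the problems in Example 4.1.*

*Proof* Theorem 3.2 shows that (a) implies (b). The parameters in Example 4.1 form a set of positive measure, so (b) implies (c). Theorem 4.1 shows that (c) implies (a). □

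**Example 4.2** Infinite support may be needed even when (H) holds. Keep $X$, $\Omega$ and $g$ from Example 4.1, and take $f(x)=x_1-\frac12x_2^4$. Since $f(x)\ge(x_1-x_2^2)+\frac12x_2^2$ on $X$, the origin is a regular solution. Here $Q_\nu=0$. By Theorem 4.2, the sharp Lagrangian has a countably supported multiplier.

On the other hand, for any finite $\Gamma$ and all small $t>0$, the point $(0,t)$ satisfies the constraints indexed by $\Gamma$, and $f(0,t)<0=v$. By (2), there is no multiplier in the finite-support setting of [8].

**Remark 4.1** In [8, Sect. 5] it is asked whether a multiplier with finite support $\Gamma$ makes (SIP) equivalent to its discretization on $\Gamma$. The optimal values agree, by (2). The solution sets need not agree. Indeed, take $f(x)=x_1$ in Example 4.2. The origin is the only solution and $\delta_0$ is a multiplier for every $\sigma$. Yet every finite discretization has feasible points $(0,t)\ne0$ of value 0. In contrast, the countable set $\bigcup_k\Gamma_k$ of Lemma 3.1 preserves both the value and the solution.

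Finally, we show on a model problem that the Osgood integral also governs the size of the penalty parameter. The same problem shows that the exponential dependence on $n$ in our construction cannot be avoided.

**Proposition 4.1** *Let $X=\Omega$ be the closed unit ball of $\mathbb R^n$, let $\kappa\ge2$, and put*

$$f(x)=-|x|^2,\qquad g(x,\omega)=|x|^2-\kappa|x-\omega|^2.$$

*Suppose that $J:=\int_0^1dt/\varphi(t)<\infty$. Let $r^*$ be the infimum of the penalty parameters for $\sigma(y)=\int\varphi(|y|)\,d\mu$, taken over all probability measures $\mu$ and all multipliers $\lambda$. Then*

$$\frac n4(\sqrt\kappa-1)^nJ\le r^*\le16(n+1)(12\sqrt\kappa)^nJ.$$

*Proof* Here $G(x)=|x|^2$ and $v=0$. Lemma 3.1 applies with $K=2\kappa$, $R=2$ and $\gamma=M=1$. It gives $N\le(n+1)(12\sqrt\kappa)^n$. The measure $\sum_k\frac{8\tau_k}{\varphi(\tau_k)}\sum_{\omega\in\Gamma_k}\delta_\omega$ has mass $W\le16NJ$, because

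$$\frac{\tau_k}{\varphi(\tau_k)}\le2\int_{\tau_{k+1}}^{\tau_k}\frac{dt}{\varphi(t)}.$$

Normalize this measure. By (5), inequality (1) holds with $\lambda=0$ and $r=W$. This proves the upper bound.

For the lower bound, let $\mu$, $\lambda$ and $r$ satisfy (1). Since $\kappa\ge2$, we have $g^+(x,\omega)\le\kappa|\omega|^2=-g(0,\omega)$. Applying (1) at the origin with $y=g^+(x,\cdot)$ gives $\int g^+(x,\cdot)\,d\lambda\le r\sigma(g^+(x,\cdot))$. Together with (2), this yields

$$\frac{|x|^2}{\varphi(|x|^2)}\le2r\,\mu(A(x)),\qquad0<|x|\le1.\tag{15}$$

For $\omega\ne0$, the set $\{x\in\mathbb R^n:g(x,\omega)>0\}$ is the open ball with center $\kappa\omega/(\kappa-1)$ and radius $\sqrt\kappa|\omega|/(\kappa-1)$. Its radius is $(\sqrt\kappa-1)^{-1}$ times its distance from the origin. Hence its measure for $dx/|x|^n$ is at most $V_n(\sqrt\kappa-1)^{-n}$, where $V_n$ is the volume of the unit ball. For $\omega=0$, the set is empty.

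Integrating (15) against $dx/|x|^n$ and using Tonelli's theorem, we obtain

$$\frac{nV_n}2J\le2rV_n(\sqrt\kappa-1)^{-n}.$$

This is the lower bound. □

**Remark 4.2** For $\varphi(t)=t^p$, we have $J=1/(1-p)$. So for fixed $n$ and $\kappa$, the least penalty parameter has exact order $1/(1-p)$ as $p\uparrow1$. It is recalled in [8, Remark 4.3] that nonconvex augmenting functions can lower the penalty parameter. In this example they make it finite, since the proof of the lower bound excludes every $r$ when $J=\infty$.

## 5 Conclusions

Among augmenting functions that have a profile, condition (O) identifies exactly those that give multipliers for almost all feasible perturbations of every weakly convex (SIP) on a compact convex set. At a regular solution, the sharp Lagrangian admits a multiplier for some measure exactly when the non-strict Hessian test holds. If the test fails, infinitely many indices and condition (O) are both necessary.

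Our measures depend on the problem, and their construction uses the solution. The results are therefore existence theorems and do not provide an algorithm. It remains open whether an exchange method can generate the indices and their weights while keeping the penalty parameter bounded.
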